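\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\inp}[1]{\langle #1\rangle}

\title{The Size of Representer Theorems for Collaborative Filtering:\\
Sharp Exponents for Trace Norm Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the representer theorem for operator estimation with a
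spectral penalty can be shortened. With $N$ ratings, this theorem uses up to
$N^2$ coefficients, whereas $N$ suffice for the Hilbert-Schmidt penalty. For the
trace norm, we seek the smallest subspace, chosen before the ratings are seen,
in which the predictions of every operator of norm one are reproduced within
$\eps$ by an operator of norm at most $C$. In mean absolute error, its
worst-case dimension is $\Theta(\eps^{-2-2/j})$ for $\tau_j\le C<\tau_{j+1}$,
where $\tau_1=1,\ \tau_2=2/\sqrt3,\dots$ are the norms of triangular truncation.
The exponent is therefore a step function of $C$ with infinitely many jumps. In
root mean squared error, the dimension is $\eps^{-4+o(1)}$ for every constant
$C$. We also find the exponent for every $L_q$ error between these two. The
upper bounds come from kernel PCA on the Kronecker product of the two Gram
matrices, and the lower bounds already hold for matrix completion.
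\end{abstract}

\section{Introduction}

Collaborative filtering (CF) uses the ratings that some users gave to some
objects to predict the ratings that have not been observed. A standard approach
fits the matrix of ratings under a penalty on its \emph{trace norm}, the sum of
its singular values \citep{srebro}. \citet{abev} extended this approach to users
and objects described by kernels. In their framework the unknown is an operator
between two Hilbert spaces, and the penalty is a function of its singular
values.

What makes the framework usable is a \emph{representer theorem}. Given $N$
user/object pairs $(x_i,y_i)$, the search can be confined to a
finite-dimensional subspace that does not depend on the ratings. For the
Hilbert-Schmidt penalty, this subspace is spanned by the $N$ products
$x_iy_i^\top$. For a general spectral penalty, \citet{abev} showed that the
$N^2$ products $x_iy_{i'}^\top$ suffice. They also pointed out that this
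dimension can be too large in applications, and they reduced the number of
parameters by a rank constraint, which gives up convexity.

It is natural to ask whether a much smaller subspace would do. The known
converses to representer theorems do not answer this, because they examine
subspaces of a prescribed form. They also require an exact minimizer. In
learning, we would usually accept a prediction error $\eps$ comparable to the
statistical error, and a trace norm that is larger by a constant factor $C$.

Our main contribution is to find the exponent of the optimal dimension for every
$C\ge1$ and every $L_q$ error with $1\le q\le2$. At precision $\eps=N^{-1/2}$,
the two usual error measures of CF give very different answers. In mean absolute
error, the optimal dimension passes through the orders
\[
N^2,\quad N^{3/2},\quad N^{4/3},\quad N^{5/4},\quad\dots
\]
as $C$ increases, and we identify exactly the values of $C$ at which it drops.
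For example, order $N^2$ is necessary if the norm may grow by $15\%$, while
order $N^{3/2}$ suffices if it may grow by $16\%$. In root mean squared error,
$N^{2-o(1)}$ coefficients remain necessary even if the norm may grow by a factor
$N^{o(1)}$.

We also show that, when no approximation is allowed, the quadratic count is
asymptotically optimal for a broad class of spectral penalties. The only
exceptions in this class are the functions of the Hilbert-Schmidt norm.

The paper is organized as follows. Section~\ref{sec:setting} defines the
problem, and Section~\ref{sec:related} gives a first example and discusses
earlier work. Section~\ref{sec:results} states the new representer theorem and
the matching lower bounds. Section~\ref{sec:hard} constructs the matrix
completion problems behind the lower bounds. The proofs are in the appendices.

\section{Learning operators in a fixed subspace}\label{sec:setting}

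In this section we recall the operator formulation of CF and define the quantity
that we study.

\subsection{Operator estimation}

Users and objects are elements of real Hilbert spaces $\Xcal$ and $\Ycal$. A
\emph{design} is a list $D=(x_i,y_i)_{i=1,\dots,N}$ of pairs, possibly with
repetitions, normalized so that $\nm{x_i}\le1$ and $\nm{y_i}\le1$. Given ratings
$t_i$ and a loss $\ell$, \citet{abev} minimize
\[
R_N(F)+\lambda\,\Omega(F),\qquad
R_N(F)=\frac1N\sum_{i=1}^N\ell\big(\inp{x_i,Fy_i},t_i\big),\qquad
\Omega(F)=\sum_{i\ge1}s_i\big(\sigma_i(F)\big),
\]
over compact operators $F:\Ycal\to\Xcal$. Here
$\sigma_1(F)\ge\sigma_2(F)\ge\cdots$ are the singular values, and each
$s_i:[0,\infty)\to[0,\infty]$ is non-decreasing with $s_i(0)=0$. With
\emph{Dirac kernels}, distinct users are orthonormal, as are distinct objects,
and the problem is matrix completion.

Let $m_\Xcal$ and $m_\Ycal$ be the dimensions of the spans of the $x_i$ and of
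the $y_i$. Composing $F$ on both sides with the projections onto these spans
preserves its $N$ predictions and increases no singular value. This is the
representer theorem of \citet{abev}, with $m_\Xcal m_\Ycal\le N^2$ coefficients.
It allows us to treat all operators as matrices from now on.

We write $\nm F_1$, $\nm F_2$ and $\nm F_\infty$ for the trace, Hilbert-Schmidt
and operator norms, and $\inp{A,B}=\operatorname{tr}A^\top B$. The entrywise
product is $\circ$, the Kronecker product is $\otimes$, and
$[n]=\{1,\dots,n\}$.

\subsection{Representer subspaces}

For $1\le q\le2$, predictions are compared in the seminorm
\[
\nm F_{D,q}=\Big(\frac1N\sum_{i=1}^N|\inp{x_i,Fy_i}|^q\Big)^{1/q}.
\]

\begin{definition}\label{def:rep}
Let $0<\eps<1$ and $C\ge1$. A linear space $\Scal$ of operators is an
\emph{$(\eps,C)$-representer subspace in $L_q$} for the design $D$ if, for every
$F$ with $\nm F_1\le1$, there is $F'\in\Scal$ such that
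\[
\nm{F'}_1\le C\qquad\text{and}\qquad\nm{F-F'}_{D,q}\le\eps .
\]
We denote by $d_q(\eps,C)$ the least $d$ such that every design has such a
subspace of dimension at most $d$.
\end{definition}

The subspace may depend on the design in any way, and $F'$ need not be a linear
function of $F$.

\subsection{Consequences for inference}

Let $\mathcal E_q(F)=(\frac1N\sum_i|\inp{x_i,Fy_i}-t_i|^q)^{1/q}$. This is the
mean absolute error for $q=1$ and the root mean squared error for $q=2$.
Definition~\ref{def:rep} is equivalent to requiring that, for all ratings and
all $B>0$,
\[
\min_{F\in\Scal,\ \nm F_1\le CB}\mathcal E_q(F)\ \le\
\min_{\nm F_1\le B}\mathcal E_q(F)+\eps B .
\]
One direction is the triangle inequality. For the other, take the predictions of
$F$ as ratings.

The penalized problem behaves in the same way. A representer subspace in $L_1$
satisfies, for every non-negative $1$-Lipschitz loss, all ratings and all
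$\lambda>0$,
\[
\min_{F\in\Scal}\big\{R_N(F)+\lambda\nm F_1\big\}\ \le\
\min_F\big\{R_N(F)+(C\lambda+\eps)\nm F_1\big\}.
\]
Conversely, suppose that this holds for the absolute loss. Taking
$\lambda=\eps/\gamma$ with $\gamma>0$ gives Definition~\ref{def:rep} with error
$(1+C/\gamma)\eps$ and norm $C+\gamma$.

\section{Examples and related approaches}\label{sec:related}

\subsection{One row and one column}\label{sec:cross}

Consider a matrix with rows and columns indexed by $0,\dots,n$, of which only
row $0$ and column $0$ are observed. Let $\phi$ and $\psi$ be independent random
unit vectors with entries $\pm n^{-1/2}$ on the coordinates $1,\dots,n$. Let the
ratings come from the operator of trace norm one
\[
F=\tfrac13\,(\sqrt2\,e_0+\phi)(\sqrt2\,e_0+\psi)^\top .
\]
Suppose that $F'$ reproduces these ratings with error much smaller than
$n^{-1/2}$. Then its compression to the bases $(e_0,\phi)$ and $(e_0,\psi)$ is
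close to
\[
\begin{pmatrix}2/3&\sqrt2/3\\ \sqrt2/3&\phi^\top F'\psi\end{pmatrix}.
\]
If the last entry is zero, this matrix has trace norm $2/\sqrt3$. To achieve a
smaller constant, $F'$ must be correlated with $\phi\psi^\top$, which is
isotropic in dimension $n^2$. A fixed subspace can provide this only if its
dimension is of order $n^2$. This is the case $j=1$ of
Theorem~\ref{th:lower}(i) below.

\subsection{Representer theorems}

The expansion with $N$ terms holds for non-decreasing functions of a Hilbert
norm \citep{shs}. \citet{amp} proved the converse for differentiable penalties,
and \citet{ds} for lower semicontinuous ones. Penalties that admit larger
expansions, such as those used for matrices, are characterized by \citet{amp}
and \citet{ad}. These works fix the form of the subspace and ask which penalties
fit it. We fix the penalty and optimize over all subspaces.

\subsection{Low-rank kernel approximation}

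Replacing a kernel by a low-rank approximation is a classical way to save
coefficients \citep{fs,bach}. Applied to the user kernel and to the object
kernel separately, it gives $d_q(\eps,1)=O(\eps^{-4})$, which is the case $j=1$
of Theorem~\ref{th:upper}. Low-rank approximations of the Kronecker product of
the two kernels have been used for ridge regression by \citet{gpg}.

Lower bounds for low-rank kernel methods appear in \citet{cms}, and \citet{hsu}
presents the standard second-moment argument for bounding the dimension of a
linear method. We use this argument in Lemma~\ref{lem:spread}. However, no bound
based only on the quality of the predictions can exceed $\eps^{-2}$ here, since
that dimension suffices if $\nm{F'}_1$ is unconstrained
(Section~\ref{sec:exact}). For bounded $C$, we know of no earlier result that
narrows the gap between $\eps^{-2}$ and $\eps^{-4}$.

\subsection{Relative widths}

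For a fixed design, Definition~\ref{def:rep} describes a \emph{relative width}
in the sense of \citet{konovalov}: a convex set is approximated by a section of
a multiple of itself. The role of the multiple was studied for classes of smooth
functions by \citet{st}, and \citet{dpsw} recently revisited such widths with
learning in mind. Ordinary widths of Schatten classes are treated by \citet{ps}.
Our optimal subspaces are hyperbolic crosses, for which good approximation
operators are known to be difficult to construct in $L_1$ \citep{dtu}. We have
not found in this literature an exponent that jumps infinitely often with the
multiple.

\section{Representer theorems and their limits}\label{sec:results}

We first treat the Hilbert-Schmidt norm and exact representations. We then state
the main results, which concern the trace norm.

\subsection{The Hilbert-Schmidt penalty and the exact case}\label{sec:exact}

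If the trace norm is replaced by the Hilbert-Schmidt norm in
Definition~\ref{def:rep}, dimension $\eps^{-2}$ suffices with $C=1$. Indeed, the
second-moment operator of the $N$ matrices $x_iy_i^\top$ has trace at most one,
and we may project $F$ onto its eigenvectors with eigenvalue above $\eps^2$.
This projection can greatly increase the trace norm.

Call $\Scal$ \emph{exact} for a penalty $\Omega$ and a design if, for every $F$,
some $F'\in\Scal$ has the same $N$ predictions and satisfies
$\Omega(F')\le\Omega(F)$. The following dichotomy is proved in
Appendix~\ref{app:exact}.

\begin{proposition}\label{prop:exact}
Let $\Omega$ be a spectral penalty such that $s_1$ is unbounded, and each $s_i$
is lower semicontinuous and strictly increasing where it is finite. Then one of
the following holds.
\begin{enumerate}
\item[(a)] $\Omega(F)=s_1(\nm F_2)$ for every matrix $F$, and so the span of the
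$N$ matrices $x_iy_i^\top$ is exact.
\item[(b)] There is $k\ge1$ such that, for every $n$, some design with Dirac
kernels, $m_\Xcal=m_\Ycal=n+k$ and $N=k(2n+k)$ has no exact subspace of
dimension less than $n^2$.
\end{enumerate}
\end{proposition}

In case (b), the count $m_\Xcal m_\Ycal$ is optimal up to a factor $1-o(1)$.
This case includes $\sum_i\sigma_i(F)^p$ for all $0<p<\infty$ with $p\neq2$. It
also includes the trace and Hilbert-Schmidt penalties combined with a rank
constraint, which are used in the experiments of \citet{abev}.

\subsection{A shorter representer theorem for the trace norm}

Let $H_j$ be the $j\times j$ matrix whose $(r,s)$ entry is $1$ if $r+s\le j+1$
and $0$ otherwise. The norm of \emph{triangular truncation} is
\begin{equation}\label{eq:tau}
\tau_j=\max\big\{\nm{H_j\circ ab^\top}_1:\ a,b\in\RR^j,\ \nm a=\nm b=1\big\}.
\end{equation}
We have $\tau_1=1$ and $\tau_2=2/\sqrt3$. The sequence is strictly increasing,
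and $\tau_j=\frac1\pi\log j+O(1)$ (Appendix~\ref{app:background}). With the
convention $0^0=1$, define
\begin{equation}\label{eq:theta}
\rho=\frac2q-1\in[0,1],\qquad
\theta_j(q)=2+\frac{2}{\sum_{i=1}^j\rho^{\lfloor i/2\rfloor}} .
\end{equation}
Thus $\theta_j(1)=2+2/j$, $\theta_j(2)=4$, and $\theta_j(q)\to2q$ as
$j\to\infty$.

Let $(\lambda_a,\bar x_a)$ and $(\mu_b,\bar y_b)$ be the eigenvalues and
orthonormal eigenvectors of $\frac1N\sum_ix_ix_i^\top$ and
$\frac1N\sum_iy_iy_i^\top$. For $\nu>0$, put
\[
\Scal(\nu)=\operatorname{span}\{\bar x_a\bar y_b^\top:\ \lambda_a\mu_b>\nu\}.
\]
Since $\sum_{a,b}\lambda_a\mu_b\le1$, this space has dimension at most $1/\nu$.
The non-zero products $\lambda_a\mu_b$ are the non-zero eigenvalues of
$N^{-2}K\otimes G$, where $K$ and $G$ are the two Gram matrices. The next
theorem is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{th:upper}
Let $j\ge1$, $1\le q\le2$ and $\delta=\eps/\sqrt{j+1}$. For every design,
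$\Scal(\delta^{\theta_j(q)})$ is an $(\eps,\tau_j)$-representer subspace in
$L_q$. In particular,
\[
d_q(\eps,\tau_j)\le\big(\sqrt{j+1}/\eps\big)^{\theta_j(q)} .
\]
If $q=1$ and $j\le\log_2(2/\eps)$, one may take $\delta=\eps/2$ instead, so that
$d_1(\eps,\tau_j)\le(2/\eps)^{2+2/j}$.
\end{theorem}

To apply the theorem, write the operator in the two kernel PCA bases and fix at
zero the coefficients with $\lambda_a\mu_b\le\nu$. This is a linear constraint,
so a convex problem remains convex.

\subsection{Matching lower bounds}

No other choice of subspace improves either the exponents or the thresholds.

\begin{theorem}\label{th:lower}
Let $j\ge1$, $1\le q\le2$ and $\zeta>0$.
\begin{enumerate}
\item[(i)] Let $1\le C<\tau_{j+1}$ and $\gamma=\min\{1,\tau_{j+1}-C\}$. If
$\eps\le\gamma/(8(j+1)^4)$, then
\[
d_1(\eps,C)\ge\frac{\gamma^6}{2^{16}\,C^2\,(j+1)^{20}}\ \eps^{-2-2/j}.
\]
\item[(ii)] If $1\le C<\tau_{j+1}$, then
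$d_q(\eps,C)\ge\eps^{-\theta_j(q)+\zeta}$ for all sufficiently small $\eps$.
\item[(iii)] There is $c=c(\zeta)>0$ such that
$d_q(\eps,\eps^{-c})\ge\eps^{-2q+\zeta}$ for all sufficiently small $\eps$.
\end{enumerate}
For every $N\ge\eps^{-2}$, each bound holds for some design with $N$ pairs and
Dirac kernels.
\end{theorem}

The construction is in Section~\ref{sec:hard}, and the proof is completed in
Appendices~\ref{app:lemmas} and~\ref{app:lower}. Together the two theorems give
the following, illustrated in Table~\ref{tab:exp}.

\begin{corollary}\label{cor:main}
Fix $1\le q\le2$ and $C$ with $\tau_j\le C<\tau_{j+1}$. As $\eps\to0$,
\[
d_q(\eps,C)=\eps^{-\theta_j(q)+o(1)},\qquad\text{and}\qquad
d_1(\eps,C)=\Theta(\eps^{-2-2/j}).
\]
For designs with $N$ pairs and $\eps=N^{-1/2}$, the worst-case optimal dimension
is $\Theta(N^{1+1/j})$ in mean absolute error and $N^{2-o(1)}$ in root mean
squared error.
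\end{corollary}

\begin{table}[ht]
\centering
\begin{tabular}{c|ccccc}
$C$ & $[1,2/\sqrt3)$ & $[2/\sqrt3,\tau_3)$ & $[\tau_3,\tau_4)$ &
$[\tau_4,\tau_5)$ & $\to\infty$\\ \hline
$q=1$   & $4$ & $3$    & $8/3$ & $5/2$  & $2$\\
$q=4/3$ & $4$ & $10/3$ & $3$   & $26/9$ & $8/3$\\
$q=2$   & $4$ & $4$    & $4$   & $4$    & $4$
\end{tabular}
\caption{The exponent of $1/\eps$ in $d_q(\eps,C)$.}\label{tab:exp}
\end{table}

For $q>1$, Theorem~\ref{th:lower}(iii) shows that reaching the Hilbert-Schmidt
size $O(\eps^{-2})$ costs a power of $1/\eps$ in the norm. For $q=1$ the cost is
far smaller, and we compute it in Appendix~\ref{app:lower}.

\begin{corollary}\label{cor:loglog}
As $\eps\to0$,
$\ \inf\{C:\ d_1(\eps,C)\le64\,\eps^{-2}\}=(1/\pi+o(1))\log\log(1/\eps)$.
\end{corollary}

\section{Hard matrix completion problems}\label{sec:hard}

We extend the example of Section~\ref{sec:cross} from two levels of users and
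objects to $j+1$ levels. The ratings will determine a triangle of entries in a
$(j+1)\times(j+1)$ compression of $F'$. A subspace of small dimension will force
the other entries to be near zero, and the trace norm is then at least about
$\tau_{j+1}$.

Random sign vectors suffice for $q=1$. For $q>1$, an error concentrated on few
ratings is more costly, so we also use sparse vectors. We need a sparse random
unit vector $g$ with two properties. First, $gg^\top$ is close in operator norm
to a matrix supported on a small fixed set of entries. Second, $gg^\top$ is
nearly uncorrelated with any fixed subspace that is not close to full dimension
on a logarithmic scale. A Kronecker product of many independent sparse vectors
has both properties.

\subsection{The design}

The parameters are integers $j,h,k\ge0$ and $p,m\ge1$ and, for each \emph{level}
$r=0,\dots,j$, integers $0\le h_r\le h$ and $n_r\ge1$. Put $J=(j+1)^2$.

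A \emph{letter} is an element of $[p]\times[m]$. A user of level $r$ consists of
a word of $h_r$ letters and a \emph{tag} in $[n_r]$. Users of different levels
are regarded as distinct. The objects form a copy of the set of users, and both
kernels are Dirac kernels.

For $r+s\le j$, let $E_{rs}$ be the set of pairs of a user of level $r$ and an
object of level $s$ whose words differ in at most $k$ of the first
$\min(h_r,h_s)$ positions. Such a pair is specified by the longer word, the
positions that differ, the other letters at these positions, and the two tags.
Hence
\[
|E_{rs}|\le\Gamma_{rs}\,n_rn_s,\qquad\text{where}\quad
\Gamma_{rs}=2^h(pm)^{\max(h_r,h_s)+k}.
\]
Define
\begin{equation}\label{eq:LD}
\Lambda=4J\,p^{h/2}\max_{r+s\le j}\Gamma_{rs}^{1/q}\sqrt{n_rn_s},\qquad
\Delta_{rs}=m^{h_r+h_s-k}\,n_rn_s\quad(0\le r,s\le j).
\end{equation}
Let $N\ge\Lambda^2$. As $q\le2$, this implies $N\ge J|E_{rs}|$. The design $D$
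lists each pair of each $E_{rs}$ exactly $\lfloor N/(J|E_{rs}|)\rfloor$ times,
and is then completed to $N$ pairs arbitrarily. For every matrix $Z$ and
$r+s\le j$, it follows that
\begin{equation}\label{eq:mass}
\sum_{(x,y)\in E_{rs}}|Z_{xy}|^q\le2J\,\Gamma_{rs}\,n_rn_s\,\nm Z_{D,q}^q .
\end{equation}

\subsection{The ratings}

Let $\xi_{i,c}$, for $i\in[h]$ and $c\in[p]$, be uniform in $[m]$. Let $\phi_r$
and $\psi_r$ be uniform in $\{\pm n_r^{-1/2}\}^{n_r}$. All these variables are
independent. Put
\[
g_i=\frac1{\sqrt p}\sum_{c=1}^pe_{(c,\xi_{i,c})},\qquad
u_r=g_1\otimes\cdots\otimes g_{h_r}\otimes\phi_r,\qquad
v_r=g_1\otimes\cdots\otimes g_{h_r}\otimes\psi_r ,
\]
where an empty product equals $1$. The vectors $u_r$ and $v_r$ are placed on the
users and the objects of level $r$. Thus $(u_r)$ and $(v_r)$ are orthonormal
families. The ratings will come from
$F=(\sum_ra_ru_r)(\sum_sb_sv_s)^\top$, for unit vectors $a$ and $b$.

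Let $\eta\in[0,1]$ satisfy two conditions:
\begin{enumerate}
\item[(A)] some real polynomial of degree at most $k$ is within $\eta$ of
$z_1z_2\cdots z_h$ on $\{0,1\}^h$;
\item[(B)] $\PP(\mathrm{Bin}(h,1/p)>k)\le\eta$.
\end{enumerate}
When $h=0$ we may take $\eta=0$. The two properties that we need are as follows.

\begin{lemma}\label{lem:pinned}
If $r+s\le j$, then for every outcome of the random variables and every matrix
$Z$,
\[
|u_r^\top Zv_s|\le\eta\nm Z_1+\Lambda\nm Z_{D,q}.
\]
\end{lemma}

\begin{lemma}\label{lem:spread}
For all $r,s$ and every fixed subspace $\Scal$ of dimension $d$,
\[
\EE\max_{Z\in\Scal,\ \nm Z_1\le1}|u_r^\top Zv_s|\le\eta+\sqrt{d/\Delta_{rs}} .
\]
\end{lemma}

The proof of Lemma~\ref{lem:pinned} approximates a product of commuting
projections by a polynomial of low degree in them. This device is borrowed from
the study of quantum ground states \citep[see, e.g.,][]{alv}.

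\section{Conclusions}

We have determined the exponent of the shortest approximate representer theorem
for the trace norm, for every $C\ge1$ and $1\le q\le2$. In root mean squared
error, the quadratic expansion of \citet{abev} has the optimal exponent. In mean
absolute error it can be shortened by polynomial factors, at a cost given
exactly by the norms of triangular truncation.

Our lower bounds concern worst-case designs and linear parametrizations. They do
not apply to nonlinear descriptions of the solution, such as low-rank factors or
dual variables, and they are not bounds on running time. We have not determined
whether the $o(1)$ in Corollary~\ref{cor:main} can be removed when $q>1$ and
$C\ge2/\sqrt3$. It would also be interesting to find the exponents for other
Schatten norms.

\appendix

\section{Triangular truncation and polynomial approximation}
\label{app:background}

We use two results from the literature.

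\begin{itemize}
\item The numbers \eqref{eq:tau} satisfy $\tau_j=\frac1\pi\log j+O(1)$
\citep{mathias}. The logarithmic growth is due to \citet{kp} and the leading
constant to \citet{acn}. Sharper bounds on the $O(1)$ term are given by
\citet{hku}.
\item There is an absolute constant $c_0$ such that, for all $h\ge1$ and
$0<\eta\le1/3$, some real polynomial of degree at most
$c_0\sqrt{h\log(1/\eta)}$ is within $\eta$ of $z_1\cdots z_h$ on $\{0,1\}^h$
\citep{kls,bcwz}.
\end{itemize}

Clearly $\tau_1=1$. For $j=2$, take $a,b\ge0$ and put $z=a_2b_2$, so that
$a_1b_1\le1-z$, with equality if $a=b$. A $2\times2$ matrix satisfies
$\nm M_1^2=\nm M_2^2+2|\det M|$. Hence
$\tau_2^2=\max_z\{1-z^2+2z(1-z)\}=4/3$. For completeness we check that every
interval $[\tau_j,\tau_{j+1})$ is non-empty.

\begin{lemma}
For all $j\ge1$, $\tau_{j+1}>\tau_j$.
\end{lemma}

\begin{proof}
After reversing the columns, we may replace $H_j$ by the upper triangular matrix
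of ones $T_j$. We use induction on $j$. Let $M=T_j\circ ab^\top$ attain
$\tau_j$, with $a,b\ge0$.

First, $a_jb_j>0$. This is clear for $j=1$, so let $j\ge2$. If $b_j=0$, the last
row and column of $M$ vanish. If $a_j=0$, the last row vanishes and the last two
columns are proportional, so that a rotation merges them. In either case
$\tau_j\le\tau_{j-1}$, contrary to the induction hypothesis.

Choose $W$ with $\nm W_\infty\le1$ and $\inp{W,M}=\tau_j$. Let
$U,V:\RR^j\to\RR^{j+1}$ be the isometries that fix $e_1,\dots,e_{j-1}$ and
satisfy $Ue_j=\frac45e_j+\frac35e_{j+1}$ and $Ve_j=\frac35e_j+\frac45e_{j+1}$.
Then
\[
M':=T_{j+1}\circ(Ua)(Vb)^\top=UMV^\top-\tfrac9{25}\,a_jb_j\,e_{j+1}e_j^\top .
\]
The unit vectors $u=-\frac35e_j+\frac45e_{j+1}$ and
$v=\frac45e_j-\frac35e_{j+1}$ are orthogonal to the ranges of $U$ and $V$,
respectively. So $W'=UWV^\top-uv^\top$ has operator norm one, and
\[
\tau_{j+1}\ge\inp{W',M'}
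=\tau_j+\tfrac9{25}\,a_jb_j\big(\tfrac{16}{25}-\tfrac9{25}W_{jj}\big)>\tau_j .
\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

On matrices of a given size, $\Omega$ is lower semicontinuous and invariant
under orthogonal transformations on either side.

Suppose first that replacing the last diagonal entry of a square matrix by zero
never increases $\Omega$. By invariance, projecting one column onto a hyperplane
through the origin never increases $\Omega$. We now apply the rotation argument
of \citet{ds} to one column at a time, in matrices of size at least two. A
sequence of $l$ such projections turns a column through any angle $\omega$, and
multiplies its length by $\cos^l(\omega/l)$, which tends to one. By lower
semicontinuity, rotating a column does not increase $\Omega$. Rotations can be
reversed, so they preserve $\Omega$. Rotating all the columns of $F$ onto one
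line gives a matrix of rank at most one with singular value $\nm F_2$. Hence
$\Omega(F)=s_1(\nm F_2)$. The orthogonal projection onto the span of the
$x_iy_i^\top$ then shows that this span is exact, which proves (a).

Otherwise there are $k\ge1$ and a $(k+1)\times(k+1)$ matrix $M(z)$, with last
diagonal entry $z$ and all other entries fixed, such that $z=0$ does not
minimize $\Omega(M(z))$. This function of $z$ is lower semicontinuous, is finite
somewhere, and tends to infinity with $|z|$. It therefore has a finite minimum,
attained at some $z^*$.

Observe the first $k$ rows and the first $k$ columns of an $(n+k)\times(n+k)$
matrix, and let $\Scal$ be exact. For $a,b\in[n]$, let $F$ equal $M(z^*)$ on the
rows $[k]\cup\{k+a\}$ and the columns $[k]\cup\{k+b\}$, and zero elsewhere. Let
$F'\in\Scal$ be given by exactness. Its submatrix on these rows and columns is
$M(z)$ for some $z$, and
\[
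\Omega(M(z^*))\le\Omega(M(z))\le\Omega(F')\le\Omega(F)=\Omega(M(z^*))<\infty .
\]
So $z$ is a minimizer, and $z\ne0$. Since $\sigma_i(M(z))\le\sigma_i(F')$ for
all $i$, strict monotonicity shows that these singular values are equal. Thus
$\nm{F'}_2=\nm{M(z)}_2$, and $F'$ vanishes outside the submatrix. The unobserved
$n\times n$ block of $F'$ is therefore $z\,e_ae_b^\top$. As $a$ and $b$ vary, we
obtain $n^2$ linearly independent elements of $\Scal$. \qed

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

We start with a sequence of exponents that serves for both the upper and the
lower bound. Write $\theta=\theta_j(q)$.

\begin{lemma}\label{lem:alpha}
There are numbers $0=\alpha_0\le\alpha_1\le\dots\le\alpha_j=2$ such that
\begin{align}
\alpha_{j-r}+\rho\,\alpha_r&=2&&(0\le r\le j/2),\label{eq:inner}\\
\alpha_r+\alpha_{j+1-r}&=\theta&&(1\le r\le j).\label{eq:outer}
\end{align}
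For $q=1$ they are $\alpha_r=2r/j$.
\end{lemma}

\begin{proof}
Set $\alpha_0=0$ and
$\alpha_r-\alpha_{r-1}=(\theta-2)\rho^{\min(r-1,\,j+1-r)}$ for $r\in[j]$. These
$j$ exponents of $\rho$ are a permutation of the numbers $\lfloor i/2\rfloor$,
$i\in[j]$, so $\alpha_j=2$ by \eqref{eq:theta}. For $r\le j/2$, the last $r$
increments sum to $(\theta-2)(\rho+\dots+\rho^r)=\rho\alpha_r$, which is
\eqref{eq:inner}. By symmetry it suffices to prove \eqref{eq:outer} for
$r\le(j+1)/2$. In that range $\alpha_r=\theta-2+\rho\alpha_{r-1}$, while
$\alpha_{j+1-r}=2-\rho\alpha_{r-1}$ by \eqref{eq:inner}.
\end{proof}

Let $0<\delta<1$. For $0\le r\le j$, let $P_r$ project onto the span of the
$\bar x_a$ with $\lambda_a>\delta^{\alpha_r}$. Define $Q_r$ in the same way from
the $\bar y_b$. Then $P_0=0$ and $Q_0=0$, and we set $P_{j+1}=I$ and
$Q_{j+1}=I$. We take
\[
F'=\sum_{r=1}^j(P_r-P_{r-1})\,F\,Q_{j+1-r}.
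\]
By \eqref{eq:outer}, $F'\in\Scal(\delta^\theta)$. The map $F\mapsto F'$ is
linear, so by the singular value decomposition it suffices to treat $F=uv^\top$
with unit vectors $u$ and $v$. For $r,s\in[j+1]$, write
$(P_r-P_{r-1})u=a_r\hat u_r$ and $(Q_s-Q_{s-1})v=b_s\hat v_s$. Here $a_r$ and
$b_s$ are the norms of these components, and $\hat u_r$ and $\hat v_s$ are unit
vectors, or zero when the component vanishes. We have $\nm a=\nm b=1$.

\paragraph{The norm.}
Since $F'=\sum_{r+s\le j+1}a_rb_s\hat u_r\hat v_s^\top$ and both families are
orthogonal, \eqref{eq:tau} gives $\nm{F'}_1\le\tau_j$.

\paragraph{The error.}
We have
\[
F-F'=\sum_{r=1}^{j+1}a_r\,\hat u_r\big((I-Q_{j+1-r})v\big)^\top .
\]
Fix $r$, and consider the functions $i\mapsto\inp{x_i,\hat u_r}$ and
$i\mapsto\inp{y_i,(I-Q_{j+1-r})v}$ on $[N]$, with the uniform measure. Both are
bounded by one. Their mean squares are at most $\delta^{\alpha_{r-1}}$ and
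$\delta^{\alpha_{j+1-r}}$. The two indices sum to $j$, so we may name the
functions $f$ and $g$ in such a way that
$\nm f_{L_2}^2\le\delta^{\alpha_{j-l}}$ and $\nm g_{L_2}^2\le\delta^{\alpha_l}$
for some $l\le j/2$. As $1/q=1/2+\rho/2$, H\"older's inequality, the bound
$|g|\le1$ and \eqref{eq:inner} give
\[
\nm{fg}_{L_q}\le\nm f_{L_2}\nm g_{L_{2/\rho}}\le\nm f_{L_2}\nm g_{L_2}^\rho
\le\delta^{(\alpha_{j-l}+\rho\alpha_l)/2}=\delta .
\]
Therefore $\nm{F-F'}_{D,q}\le\delta\sum_ra_r\le\delta\sqrt{j+1}$, which proves
the first claim.

For $q=1$, the Cauchy-Schwarz inequality gives
$\nm{\hat u_r\hat v_s^\top}_{D,1}\le\delta^{(r+s-2)/j}$ and
$\sum_{r+s=l}a_rb_s\le1$ for each $l$. Hence
\[
\nm{F-F'}_{D,1}\le\sum_{l\ge j+2}\delta^{(l-2)/j}=\frac{\delta}{1-\delta^{1/j}} .
\]
If $\delta=\eps/2$ and $j\le\log_2(2/\eps)$, then $\delta^{1/j}\le1/2$, and the
error is at most $\eps$. \qed

\section{Proofs of Lemmas~\ref{lem:pinned} and~\ref{lem:spread}}
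\label{app:lemmas}

By transposition we may assume $h_r\le h_s$. Put
$g=g_1\otimes\cdots\otimes g_{h_r}$ and
$\tilde g=g_{h_r+1}\otimes\cdots\otimes g_{h_s}$. The matrix $u_rv_s^\top$
vanishes outside the block of levels $(r,s)$, where it equals
\[
gg^\top\otimes\tilde g^\top\otimes\phi_r\psi_s^\top .
\]
The last two factors have operator norm one. In both proofs we replace the first
factor by a nearby matrix, and extend the result by zero outside the block.

\begin{proof}[Proof of Lemma~\ref{lem:pinned}]
The vectors that vanish outside the support of $g$ form a tensor product of
$h_r$ spaces of dimension $p$. On this space, let $\Pi_i$ act as $g_ig_i^\top$
on the $i$-th factor and as the identity on the others. The $\Pi_i$ are
commuting orthogonal projections, and their product is $gg^\top$.

Let $B$ be the polynomial of condition (A) evaluated at
$(\Pi_1,\dots,\Pi_{h_r},I,\dots,I)$, extended by zero to all words.
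Diagonalizing the $\Pi_i$ simultaneously shows that
$\nm{B-gg^\top}_\infty\le\eta$. Since $B$ has rank at most $p^h$ and $\eta\le1$,
we also get $\nm B_2\le2p^{h/2}$. Each monomial acts as the identity on all but
at most $k$ factors. So $B_{ww'}=0$ whenever the words $w$ and $w'$ differ in
more than $k$ positions.

It follows that $A=B\otimes\tilde g^\top\otimes\phi_r\psi_s^\top$ is supported
on $E_{rs}$ and satisfies $\nm{A-u_rv_s^\top}_\infty\le\eta$. Let $q'\ge2$ be
the conjugate exponent of $q$. The entrywise $\ell_{q'}$ norm is multiplicative
under Kronecker products, and is at most the entrywise $\ell_2$ norm. For
$\phi_r\psi_s^\top$ it equals $(n_rn_s)^{1/2-1/q}$. By H\"older's inequality and
\eqref{eq:mass},
\[
|\inp{A,Z}|\le2p^{h/2}(n_rn_s)^{1/2-1/q}\,
\big(2J\,\Gamma_{rs}\,n_rn_s\big)^{1/q}\,\nm Z_{D,q}\le\Lambda\nm Z_{D,q}.
\]
Finally, $|\inp{A-u_rv_s^\top,Z}|\le\eta\nm Z_1$.
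\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Write $gg^\top=B_0+B_1$, where $B_1$ keeps the entries whose two words
\emph{agree} in more than $k$ positions. The matrix $B_1$ is symmetric with
non-negative entries, and each non-zero row sums to
$\PP(\mathrm{Bin}(h_r,1/p)>k)$. By (B), $\nm{B_1}_\infty\le\eta$. Put
$W_0=B_0\otimes\tilde g^\top$ and $W=W_0\otimes\phi_r\psi_s^\top$. Let
$\Pi_\Scal$ be the orthogonal projection onto $\Scal$. If $Z\in\Scal$ and
$\nm Z_1\le1$, then $\nm Z_2\le1$ and
\begin{equation}\label{eq:proj}
|u_r^\top Zv_s|\le\eta+|\inp{W,Z}|\le\eta+\nm{\Pi_\Scal W}_2 .
\end{equation}

Fix words $w$ and $w'$ of lengths $h_r$ and $h_s$. For $(W_0)_{ww'}$ to be
non-zero, they must agree in at most $k$ positions. In addition, each letter
$(c,z)$ that occurs at a position $i$ of either word must satisfy
$\xi_{i,c}=z$. These are at least $h_r+h_s-k$ distinct conditions. Either two of
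them contradict each other, or they all concern distinct independent variables.
Hence
\begin{equation}\label{eq:prob}
\PP\big((W_0)_{ww'}\ne0\big)\le m^{-(h_r+h_s-k)} .
\end{equation}

Now let $Z$ be any fixed matrix, and let $Z^{ab}$ be the part of its $(r,s)$
block with tags $a$ and $b$. We first average over $\phi_r$ and $\psi_s$. We
then use the Cauchy-Schwarz inequality with $\nm{W_0}_2\le1$, and finally
\eqref{eq:prob}:
\[
\EE\inp{W,Z}^2=\frac1{n_rn_s}\sum_{a,b}\EE\inp{W_0,Z^{ab}}^2
\le\frac1{n_rn_s}\sum_{a,b}\sum_{w,w'}\PP\big((W_0)_{ww'}\ne0\big)\,(Z^{ab}_{ww'})^2
\le\frac{\nm Z_2^2}{\Delta_{rs}} .
\]
Summing over an orthonormal basis of $\Scal$ gives
$\EE\nm{\Pi_\Scal W}_2^2\le d/\Delta_{rs}$. The lemma follows from
\eqref{eq:proj} and Jensen's inequality.
\end{proof}

\section{Proofs of Theorem~\ref{th:lower} and Corollary~\ref{cor:loglog}}
\label{app:lower}

Let $\Scal$ be an $(\eps,C)$-representer subspace in $L_q$, of dimension $d$,
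for the design of Section~\ref{sec:hard}. We first derive a general inequality,
and then choose the parameters. Every choice will satisfy $\Lambda\eps\le1$, so
that any $N\ge\eps^{-2}$ is allowed in the construction.

Let $j\ge1$. Index the rows and columns of $H_{j+1}$ by $0,\dots,j$, so that its
ones lie at $r+s\le j$. Let $a$ and $b$ attain $\tau_{j+1}$ in \eqref{eq:tau}.
Let $U$ and $V$ have columns $u_r$ and $v_s$, and put $F=Uab^\top V^\top$. Then
$\nm F_1=1$. Let $F'\in\Scal$ be given by Definition~\ref{def:rep}. The trace
norm of $U^\top F'V$ is at most $C$, and the trace norm of any matrix is at most
the sum of the absolute values of its entries. Hence
\[
\tau_{j+1}-C\le\nm{H_{j+1}\circ ab^\top-U^\top F'V}_1
\le\sum_{r+s\le j}|u_r^\top(F-F')v_s|+\sum_{r+s>j}|u_r^\top F'v_s| .
\]
By Lemma~\ref{lem:pinned}, each term of the first sum is at most
$(C+1)\eta+\Lambda\eps$. Each term of the second sum is at most $C$ times the
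maximum in Lemma~\ref{lem:spread}. Taking the expectation of these bounds gives
\begin{equation}\label{eq:master}
\tau_{j+1}-C\le J\Big((C+1)\eta+\Lambda\eps+C\sqrt{d/\Delta}\Big),\qquad
\Delta=\min_{r+s>j}\Delta_{rs}.
\end{equation}

\paragraph{Part (i).}
Take $q=1$, $h=k=0$, $p=m=1$ and $\eta=0$. Put $R=\gamma/(8J^2\eps)\ge1$ and
$n_r=\lfloor R^{2r/j}\rfloor$. Then $\Lambda\le4JR$, so
$J\Lambda\eps\le\gamma/2$. Also $\Delta\ge R^{2+2/j}/4$. By \eqref{eq:master},
$JC\sqrt{d/\Delta}\ge\gamma/2$. Therefore
\[
d\ge\frac{\gamma^2R^{2+2/j}}{16J^2C^2}
\ge\frac{\gamma^2}{16J^2C^2}\Big(\frac{\gamma}{8J^2}\Big)^4\eps^{-2-2/j}
=\frac{\gamma^6}{2^{16}C^2J^{10}}\ \eps^{-2-2/j}.
\]

\paragraph{Parameters for parts (ii) and (iii).}
Fix $\kappa\in(0,1/3)$, to be chosen small in terms of $\zeta$. Put
$p=\lceil4^{1/\kappa}\rceil$ and $m=\lceil(4p^4)^{1/\kappa}\rceil$. Let $L$ be
the largest integer with $m^{(1+5\kappa)L}\le1/\eps$, and set $h=2L$ and
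$k=\lceil2\kappa L\rceil$. As $\eps\to0$, the numbers $p$ and $m$ stay fixed and
$L\to\infty$. We may thus assume $k\le3\kappa L\le L$.

A union bound gives $\PP(\mathrm{Bin}(h,1/p)>k)\le2^hp^{-k}\le4^{-L}$. For large
$L$, the polynomial approximation quoted in Appendix~\ref{app:background} gives
(A) with error $\exp(-2\kappa^2L/c_0^2)$. So (A) and (B) hold with
\begin{equation}\label{eq:eta}
\eta=e^{-c_1L},\qquad c_1=c_1(\kappa)>0 .
\end{equation}
We will choose the levels so that
\begin{equation}\label{eq:budget}
m^{\max(h_r,h_s)/q}\sqrt{n_rn_s}\le m^L\qquad\text{whenever }r+s\le j .
\end{equation}
Then \eqref{eq:LD} gives
\[
\Lambda\le4J\,p^{h/2}\,2^hp^{h+k}m^k\,m^L
\le4J\,(4p^4)^L\,m^{(1+3\kappa)L}\le4J\,m^{(1+4\kappa)L},
\]
and consequently
\begin{equation}\label{eq:small}
\Lambda\eps\le4J\,m^{-\kappa L}\longrightarrow0 .
\end{equation}

\paragraph{Part (ii).}
With the numbers $\alpha_r$ of Lemma~\ref{lem:alpha}, put
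\[
\beta_r=\min(\alpha_r,\alpha_{j-r}),\qquad h_r=\lfloor\beta_rL\rfloor,\qquad
n_r=m^{\lfloor(\alpha_r-\beta_r)L\rfloor}.
\]
To check \eqref{eq:budget}, let $r\le s$ and $r+s\le j$. Then $r\le j/2$, so
$\beta_r=\alpha_r$ and $n_r=1$. Since $r\le s$ and $r\le j-s$, we also have
$\beta_r\le\beta_s$. The left side of \eqref{eq:budget} is therefore at most
$m^{\chi L}$, where
\[
\chi=\frac{\beta_s}q+\frac{\alpha_s-\beta_s}2=\frac{\alpha_s+\rho\beta_s}2
\le\frac{\max(\alpha_s,\alpha_{j-s})+\rho\min(\alpha_s,\alpha_{j-s})}2=1
\]
by \eqref{eq:inner}. This proves \eqref{eq:budget}.

If $r+s>j$, then $r\ge1$, and
$\alpha_r+\alpha_s\ge\alpha_r+\alpha_{j+1-r}=\theta_j(q)$ by \eqref{eq:outer}.
Hence $\Delta\ge m^{(\theta_j(q)-3\kappa)L-4}$. The numbers $j$ and $C$ are
fixed, so \eqref{eq:master}, \eqref{eq:eta} and \eqref{eq:small} show that, for
small $\eps$,
\[
d\ge\Big(\frac{\tau_{j+1}-C}{2JC}\Big)^2\Delta
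\ge c_2\,\eps^{-(\theta_j(q)-3\kappa)/(1+5\kappa)},
\]
where $c_2>0$ does not depend on $\eps$. Choosing $\kappa$ small enough proves
(ii).

\paragraph{Part (iii).}
Use the construction with a single level, that is, $j=0$ and $J=1$. Take
$h_0=\lfloor qL\rfloor$ and $n_0=1$. Then \eqref{eq:budget} holds, and
$\Delta_{00}\ge m^{(2q-3\kappa)L-2}$. Let $F=u_0v_0^\top$, and let $F'$ be given
by Definition~\ref{def:rep}. We have
$1=u_0^\top(F-F')v_0+u_0^\top F'v_0$, so the two lemmas give
\[
1\le(2C+1)\eta+\Lambda\eps+C\sqrt{d/\Delta_{00}} .
\]
Here $C=\eps^{-c}\le m^{c(1+5\kappa)(L+1)}$. Choose $c\in(0,\kappa)$ with
$c(1+5\kappa)\log m<c_1$. Then $(2C+1)\eta\to0$ by \eqref{eq:eta}. Together with
\eqref{eq:small}, this gives, for small $\eps$,
\[
d\ge\frac{\Delta_{00}}{4C^2}\ge c_3\,\eps^{\,2\kappa-(2q-3\kappa)/(1+5\kappa)},
\]
where $c_3>0$ does not depend on $\eps$. Choosing $\kappa$ small enough proves
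(iii). \qed

\paragraph{Proof of Corollary~\ref{cor:loglog}.}
Put $l=\log(1/\eps)$. For $j=\lfloor\log_2(2/\eps)\rfloor$ we have
$(2/\eps)^{2/j}\le2^{2(j+1)/j}\le16$. Theorem~\ref{th:upper} then gives
$d_1(\eps,\tau_j)\le64\,\eps^{-2}$, and $\tau_j=\frac1\pi\log l+O(1)$.

In the other direction, take $j=\lfloor l/\log^2l\rfloor$ and
$C=\tau_{j+1}-1=(1/\pi+o(1))\log l$. For small $\eps$,
Theorem~\ref{th:lower}(i) applies with $\gamma=1$ and gives
\[
d_1(\eps,C)\ge\eps^{-2}\exp\big(2\log^2l-O(\log l)\big)>64\,\eps^{-2}.
\]
Since $d_1(\eps,C)$ is non-increasing in $C$, the corollary follows. \qed

\end{document}
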